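# THE WORTH OF TIME PHASING IN A MAX-MIN ALLOCATION MODEL WITH DEVELOPMENT COSTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shere's max-min allocation model with prices of admission is compared with a game in which the two players commit their resources alternately, in observed and irrevocable installments on a common schedule. The schedule enters through one number $L$, which is about $\ln\min(m,n)$ for $m$ equal periods and $n$ systems. For fixed $K>2$, the phased value is at most $O(L)$ times the one-period value obtained when the first mover's resources are multiplied by $K$. The order $L$ is best possible for every schedule, and for $K<2$ the ratio can be unbounded with two systems. If the first mover has no development costs, $K=1$ suffices. For $K\ge 20$ the bound holds for every sum of continuous, nonnegative, monotone system values, without concavity or convexity.

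## CONTENTS

I. Introduction
II. Mathematical Analysis
III. Observations and Conclusions

## I. INTRODUCTION

In Shere's model [1] the y-player sees his opponent's entire allocation before he spends anything. Development is paid for over time, however, and one period's choices become the next period's committed resources. We ask how much of the advantage of moving last survives when both players must pay as they go. Shere raises the general subject of time phasing at the end of [1], without proposing a model. We know of no earlier treatment of this quantitative question.

The payoff to the x-player is

$$F(x,y)=\sum_{i=1}^n f_i(x_i,y_i),\qquad n\ge2. \tag{1.1}$$

Throughout, each $f_i$ is continuous and nonnegative on $[0,\infty)^2$, nondecreasing in $x_i$ and nonincreasing in $y_i$. Allocations are nonnegative, and $|x|=\sum x_i$.

We say that $F$ has *admission form* if there are prices $q_i\ge0$ such that $f_i(\cdot,y_i)$ is concave on $[q_i,\infty)$ and, when $q_i>0$, vanishes on $[0,q_i]$. This includes the model of [1]. The y-player's prices $r_i$ need no separate mention, since only monotonicity in $y_i$ is required. Prior investments are absorbed by translating the arguments of $f_i$, so that $R_x$ and $R_y$ denote uncommitted resources and a system already developed has $q_i=0$. The standard example is

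$$f_i(x_i,y_i)=v_i\,(x_i-q_i)^+\exp[-a_i(y_i-r_i)^+]. \tag{1.2}$$

The one-period residual value is

$$V(R_x,R_y)=\max_{|x|\le R_x}\ \min_{|y|\le R_y}F(x,y).$$

A *schedule* consists of positive numbers $\delta_1,\dots,\delta_m$ with sum 1. In period $k$ the x-player commits $x^k$ with $|x^k|\le\delta_kR_x$, and then the y-player commits $y^k$ with $|y^k|\le\delta_kR_y$. Commitments are observed and irrevocable, and unspent funds lapse. The *phased value* is

$$W(R_x,R_y)=\max_{x^1}\min_{y^1}\cdots\max_{x^m}\min_{y^m}F\Big(\sum_k x^k,\sum_k y^k\Big).$$

Either player may pay for a fixed allocation pro rata, so $V\le W\le\min_y\max_xF$. For a concave-convex payoff the outer terms agree, and phasing has no effect. With prices of admission their ratio can approach $n$, even when only the y-player pays such prices.

Put $\tau_k=\delta_k+\dots+\delta_m$, $\tau_{m+1}=0$, and

$$L=\sum_{k=1}^m\frac{n\,\delta_k}{1+(n-1)\tau_k}. \tag{1.3}$$

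Comparison with integrals gives $1\le L\le 1+\ln\min(n,1/\delta_m)$. For equal periods, $L$ is within 1 of $\ln\min(m,n)$.

Our answer is that, for every $n$, every schedule and every $K\ge3$,

$$\sup_F\ \frac{W(R_x,R_y)}{V(KR_x,R_y)}\ \asymp\ 1+\frac LK . \tag{1.4}$$

The supremum is over payoffs of admission form, and the implied constants are absolute. Three further statements complete the result.

- For each fixed $K>2$ the supremum has order $L$. For $K<2$ it is infinite on suitable two-period schedules.
- If all $q_i=0$, it has order $L$ already at $K=1$.
- For $K\ge20$, (1.4) also holds with the supremum taken over all payoffs (1.1).

Danskin [2] treated the one-period example without prices, and prices were introduced in [3] and [1]. More recently, Paarporn et al. [4] solved General Lotto games in which observed reinforcements precede a simultaneous final stage. Their results concern a specific payoff without development costs. El Housni and Goyal [5] bound the extra cost of affine responses to a budgeted adversary in two-stage linear covering problems. In (1.4) the payoff is nonconvex and the responding player is allowed no extra cost.

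Two ideas are borrowed. Theorem 2 uses an affine response rule in the sense of [6], and Lemma 5 uses the averaging argument of the box and cup games [7, 8]. The main new step, in Lemmas 3 and 4, extracts a box game from an arbitrary payoff (1.1).

Section II contains the proofs. Section III discusses the hypotheses and what remains open.

## II. MATHEMATICAL ANALYSIS

The analysis has three parts. We first treat a y-player who is given additional resources. We then show how he can raise those resources by leaving some systems underfunded. Finally, two examples establish sharpness.

If $R_y=0$, then $W=V$ and the upper bounds below are trivial. Otherwise we rescale so that $R_x=R_y=1$, and divide $F$ by any number greater than $V(K,1)$. That number is afterward allowed to decrease to $V(K,1)$. In proving upper bounds we may therefore assume:

$$\text{every } x \text{ with } |x|\le K \text{ has a reply } y \text{ with } |y|=1 \text{ and } F(x,y)\le1. \tag{2.1}$$

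The first lemma is a form of the familiar bound for the fractional knapsack problem.

**Lemma 1.** *Let $1\le K\le2$. Let $\phi_i$ be continuous and nonnegative on $[0,1]$, with $\sum\phi_i(x_i)\le M$ whenever $x\in[0,1]^n$ and $|x|\le K$. Then there are $\alpha_i\ge0$ and $\lambda\ge0$ such that $\phi_i(t)\le\alpha_i+\lambda t$ on $[0,1]$ and $|\alpha|+\lambda\le(3-K)M$.*

**Proof.** Put $\alpha_i(\lambda)=\max_{0\le t\le1}[\phi_i(t)-\lambda t]$. Choose $\lambda\ge0$ to minimize the convex function $\Psi=\lambda+\sum\alpha_i(\lambda)$. For every vector $x$ of maximizers,

$$\Psi=\sum\phi_i(x_i)+\lambda(1-|x|).$$

Let $\underline x$ and $\overline x$ consist of the smallest and the largest maximizers. The right derivative of $\Psi$ is $1-|\underline x|$, so $|\underline x|\le1$. If $\lambda=0$, this gives $\Psi\le M$.

If $\lambda>0$, the left derivative gives $|\overline x|\ge1$. Passing from $\underline x$ to $\overline x$ one coordinate at a time, we find vectors of maximizers $x',x''$ which differ in at most one coordinate and satisfy $|x'|\le1\le|x''|$. If $|x''|\le K$, then again $\Psi\le M$.

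Otherwise let $w=|x''|-|x'|\le1$. In the coordinate that changes, $\lambda w=\phi_i(x_i'')-\phi_i(x_i')\le M$. Also $1-|x'|<w-(K-1)\le(2-K)w$. Evaluating $\Psi$ at $x'$ gives $\Psi\le M+(2-K)M$. ∎

**Theorem 2.** *For every payoff (1.1), every schedule, $1\le K\le2$ and $\beta>3-K$,*

$$W(R_x,\beta R_y)\le\frac{\beta}{\beta+K-3}\,V(KR_x,R_y).$$

**Proof.** Define $\nu>0$ by $(3-K)(1+\nu)=\beta$, and let

$$\phi_i(t)=\min_{z\ge0}\,[z+\nu f_i(t,z)].$$

By (2.1), Lemma 1 applies with $M=1+\nu$. In period $k$ the y-player commits $\delta_k\alpha+\lambda x^k$, at a cost of at most $\delta_k\beta$.

At the end $y_i=\alpha_i+\lambda x_i\ge\phi_i(x_i)$, which is at least the minimizing $z$. Hence $\nu f_i(x_i,y_i)\le\phi_i(x_i)$. Summing gives $F(x,y)\le(1+\nu)/\nu=\beta/(\beta+K-3)$. ∎

This theorem says nothing at $\beta=1$. We shall apply it only to a reserve fund, whose size is chosen next.

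**Notation.** Assume (2.1) with $K\ge20$, and put $\kappa=K-12\ge8$. For $|b|=1$ define

$$V_b(B)=\max_{|x|\le1}\ \min_{|y|\le B}F(x,b+y).$$

This is continuous in $(b,B)$, and $V_b(1)\le1$. Let $\theta$ be the least $B\ge0$ such that $V_b(B)\le13$ for some $b$, and fix such a $b$.

If $\theta=0$, paying for $b$ pro rata gives $W(1,1)\le13$. In Lemmas 3–5 we assume $\theta>0$ and write

$$\rho=3\theta,\qquad \mu=3\rho/\kappa.$$

By minimality and continuity, $V_{b'}(\theta)\ge13$ whenever $|b'|=1$. Each such $b'$ therefore has a *probe*, that is, an allocation $p$ with $|p|\le1$ such that

$$F(p,z)\le12\quad\text{implies}\quad|(z-b')^+|>\theta. \tag{2.2}$$

Here we used $F(p,b'+(z-b')^+)\le F(p,z)$.

Write $\wedge$ for the coordinatewise minimum. Separability and nonnegativity give

$$F(x,y\wedge y')\le F(x,y)+F(x,y'). \tag{2.3}$$

**Lemma 3.** *For every $x$ with $|x|\le\kappa$ there is a $z$ with $F(x,z)\le12$ and $|(b-z)^+|>4\rho$.*

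**Proof.** Put $x^{(0)}=x$ and $y^{(0)}=b$. For $j=1,\dots,12$, let $p^{(j)}$ be a probe for $y^{(j-1)}$, let $x^{(j)}=x^{(j-1)}+p^{(j)}$, and let $y^{(j)}$ be a reply to $x^{(j)}$ as in (2.1). Define

$$z^{(j)}=y^{(j)}\wedge y^{(j+1)}\wedge\dots\wedge y^{(12)}\qquad(0\le j\le12).$$

The $x^{(j)}$ increase, so (2.3) gives $F(x^{(j)},z^{(j)})\le12$ for $j\ge1$. In particular $F(p^{(j)},z^{(j)})\le12$. By (2.2),

$$|z^{(j)}|-|z^{(j-1)}|=|(z^{(j)}-y^{(j-1)})^+|>\theta.$$

Since $|z^{(12)}|=1$, it follows that $|z^{(0)}|<1-12\theta$. Take $z=z^{(1)}$. Then $F(x,z)\le12$ and $|(b-z)^+|=1-|z^{(0)}|>4\rho$. ∎

Thus the y-player can always save more than the reserve $\rho$ at a bounded loss. The systems on which he saves depend on $x$. The next lemma replaces them by a single list.

**Lemma 4.** *There are nonnegative vectors $u,d$ such that*

$$|u|=\kappa,\qquad \mu u_i\le d_i\le\min(b_i,3\rho), \tag{2.4}$$

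$$f_i(u_i,b_i-d_i)\le12d_i/\rho\quad\text{whenever } d_i>0. \tag{2.5}$$

**Proof.** Let $E_i$ consist of $(0,0)$ and all pairs $(t,c)$ with

$$0\le\mu t\le c\le\min(b_i,3\rho),\qquad f_i(t,b_i-c)\le12c/\rho.$$

This set is compact. Choose $(u_i,d_i)\in E_i$ with $u_i$ as large as possible. It suffices to prove $|u|\ge\kappa$, since $u$ can then be scaled down.

Suppose that $|u|<\kappa$. Choose $x$ with $|x|=\kappa$ and $x_i>u_i$ for every $i$. Take $z$ from Lemma 3, and put $c_i=\min\{(b_i-z_i)^+,3\rho\}$.

If $c_i>0$, then $b_i-c_i\ge z_i$. Since $(x_i,c_i)\notin E_i$, either

$$c_i<\mu x_i\qquad\text{or}\qquad c_i<\rho f_i(x_i,z_i)/12.$$

Each alternative gives $c_i<3\rho$, so $c=(b-z)^+$. Summing, we get $|c|\le\mu\kappa+\rho F(x,z)/12\le4\rho$, contrary to Lemma 3. ∎

The y-player may withhold $d_i$ from system $i$ as long as his opponent puts no more than $u_i$ there. He must now decide in installments where to withhold. Write $D=|d|$ and $Z=D-\rho$. By (2.4),

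$$3\rho\le D\le\min(1,3n\rho).$$

**Lemma 5.** *Let $\ell=\rho\,(2+108L/\kappa)$. With phased resources $Z$ against phased resources 1, the y-player can ensure that the set $J$ of systems to which he gives less than $d_i$ satisfies*

$$x_i\le u_i\ \ (i\in J),\qquad \sum_{i\in J}d_i\le\ell+6\rho.$$

**Proof.** Systems with $d_i=0$ have $u_i=0$ and cannot belong to $J$, so we ignore them. Arrange the others in order of decreasing $u_i/d_i$. Represent them by consecutive left-open intervals of lengths $d_i$ filling $(0,D]$.

On the interval of system $i$ put $h=u_i/d_i$ and $\xi=x_i/d_i$, where $x_i$ is the amount committed so far. Put $h=0$ beyond $D$. Then $h$ is nonincreasing, $\int h=\kappa$, and $\int\xi$ grows by at most $\delta_k$ in period $k$. The systems meeting any interval of length $\ell$ have total length at most $\ell+6\rho$.

*Case 1: $\int_0^\ell h\ge\kappa/2$.* Let $J_0$ be the set of systems meeting $(0,\ell]$, so that $\sum_{J_0}u_i\ge\kappa/2$. In period $k$, commit $\delta_k(d_i-\mu u_i)+\mu x_i^k$ to each $i\in J_0$ and $\delta_kd_i$ to every other system. The cost is at most

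$$\delta_k(D-\mu\kappa/2+\mu)\le\delta_k(D-3\rho/2+3\rho/8)\le\delta_kZ.$$

A system receives less than $d_i$ only if $i\in J_0$ and $x_i<u_i$.

*Case 2: $\int_\ell^\infty h>\kappa/2$.* Let $N=\lfloor D/\ell\rfloor\ge1$. Call the intervals $I_j=((j-1)\ell,j\ell]$, $1\le j\le N$, *boxes*, and put $h_j=h(j\ell)$. By monotonicity, $h\ge h_j$ on $I_j$ and

$$\sum_j\ell h_j\ge\int_\ell^\infty h>\kappa/2.$$

The *margin* of box $j$ at any moment is $\ell h_j/2-\int_{I_j}\xi$.

The y-player pays by laying a density on $(0,D]$, and each system receives the integral over its interval. All boxes are initially open. He carries out two stages as fast as his installments permit.

(a) Raise the density to $1-2\rho/\ell$ on the boxes and to 1 on $(N\ell,D]$.

(b) While more than one box is open, close an open box of smallest current margin and raise its density to 1. This costs $2\rho$ and is completed before another box is closed.

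These stages cost $D-2\rho=Z-\rho$. They leave one open box and an amount $\rho$ still to be spent.

We estimate the margin of that box. Let $N_k$ be the number of open boxes when the x-player moves in period $k$. If $N_k<N$, then stage (a) and at least $N-N_k-1$ closed boxes have been paid for. Hence $(1-\tau_k)Z\ge D-2\rho(N_k+1)$, and so $\rho+\tau_kZ\le4\rho N_k$. In all cases,

$$\frac1{N_k}\le\frac1N+\frac{4\rho}{\rho+\tau_kZ}.$$

Moreover, $D\le3n\rho$ gives

$$\rho+\tau_kZ=\tau_kD+(1-\tau_k)\rho\ge\frac{D}{3n}\,[1+(n-1)\tau_k].$$

Therefore $\sum_k\delta_k/N_k\le1/N+12\rho L/D$.

The mean margin of the open boxes starts above $\kappa/(4N)$. Closing a box never lowers it, and the x-player's move in period $k$ lowers it by at most $\delta_k/N_k$. So it always remains at least

$$\frac{\kappa/4-1}{N}-\frac{12\rho L}{D}\ \ge\ \frac{\kappa\ell}{8D}-\frac{12\rho L}{D}\ \ge\ \frac{3\rho L}{2D}\ \ge\ \frac\rho Z. \tag{2.6}$$

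Here we used $\kappa\ge8$, $N\le D/\ell$, $L\ge1$ and $Z\ge2D/3$.

Suppose the two stages end during period $k$, with $I_j$ open. Let $X=\int_{I_j}\xi$ at that moment. By (2.6), $h_j>0$, and $\gamma=2\rho/(\ell h_j)$ satisfies

$$\gamma X+\gamma\rho/Z\le\rho. \tag{2.7}$$

In particular $\gamma\le Z$. Also $\tau_{k+1}Z\le\rho$, because the remaining amount $\rho$ includes all later installments.

The y-player now adds the density $\gamma\xi$ on $I_j$. In each later period $k'$ he first matches that period's increase in $\xi$, at a cost of at most $\gamma\delta_{k'}\le Z\delta_{k'}$. His other remaining money is at least

$$\rho-\gamma\tau_{k+1}\ge\rho-\gamma\rho/Z\ge\gamma X$$

by (2.7). This pays for the part of $\xi$ already present.

The final density is 1 outside $I_j$ and $1-2\rho/\ell+\gamma\xi$ on $I_j$. The latter is at least 1 wherever $\xi\ge h_j$. If $x_i>u_i$, then $\xi>h$ throughout the interval of system $i$, so that system receives at least $d_i$. Every member of $J$ therefore meets $I_j$ and has $x_i\le u_i$. ∎

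**Theorem 6.** *For every payoff (1.1), every schedule and every $K\ge20$,*

$$W(R_x,R_y)\le\Big(135+\frac{3240\,L}{K}\Big)\,V(KR_x,R_y).$$

**Proof.** We may assume (2.1) and $\theta>0$. The y-player divides every installment among three accounts, in the proportions $1-D$, $\rho$ and $Z$.

The first account pays for $b-d$ pro rata. The second is the reserve. Apply Theorem 2, with $K=1$ and $\beta=3$, to the payoff $F(x,b+\cdot)$ and the resources $(1,\theta)$. It yields a phased allocation $y'$, using resources $\rho$, with

$$F(x,b+y')\le3V_b(\theta)\le39.$$

The third account follows Lemma 5.

Let $y$ be the total. If $i\notin J$, then $y_i\ge b_i+y_i'$, so these systems contribute at most 39. If $i\in J$, then $d_i>0$, $x_i\le u_i$ and $y_i\ge b_i-d_i$, so (2.5) applies. Hence

$$F(x,y)\le39+\frac{12}{\rho}(\ell+6\rho)=135+\frac{1296\,L}{\kappa}.$$

Finally, $\kappa\ge2K/5$. ∎

**Corollary 7.** *For every schedule:*

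(i) *If $F$ has admission form with all $q_i=0$, then $W(R_x,R_y)\le6000\,L\,V(R_x,R_y)$.*

(ii) *For the example (1.2), with no prior investments by the x-player, $W(R_x,R_y)\le V(6000\,L\,R_x,R_y)$.*

**Proof.** Theorem 6 gives $W(R_x,R_y)\le300L\,V(20R_x,R_y)$. Let $c\ge1$. In case (i), concavity and nonnegativity give $f_i(cx_i,y_i)\le cf_i(x_i,y_i)$, and hence

$$V(cR_x,R_y)\le c\,V(R_x,R_y). \tag{2.8}$$

Take $c=20$. In case (ii), $(cx_i-q_i)^+\ge c(x_i-q_i)^+$, so (2.8) is reversed. Apply the reversed inequality at $20R_x$ with $c=300L$. ∎

For payoffs of admission form, the number 20 can be replaced by any number greater than 2.

**Theorem 8.** *If $F$ has admission form, then for every schedule and every $\sigma>0$,*

$$W(R_x,R_y)\le\Big(200+\frac{64}{\sigma^2}+\frac{12000\,L}{\sigma}\Big)\,V\big((2+\sigma)R_x,R_y\big).$$

**Proof.** Assume (2.1) with $K=2+\sigma$, and put $\varepsilon=\min(\sigma,1)/8$. A system with $q_i>1$ contributes nothing to $W(1,1)$. We replace its $f_i$ and $q_i$ by zero, which preserves (2.1). For $q_i>0$ define

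$$\lambda_i=\min\{t\ge0:\ f_i((1+\varepsilon)q_i,\,tq_i)\le q_i/\varepsilon\},$$

with $\lambda_i=\infty$ if there is no such $t$.

If $\sum q_i<1+\varepsilon$, let $S$ contain all systems and let $\lambda=0$. Otherwise list the systems with $q_i>0$ in order of decreasing $\lambda_i$, and take the shortest initial segment of total price at least $1+\varepsilon$. Let $\lambda$ be its last $\lambda_i$, and let $S$ consist of this segment and all systems with $q_i=0$. In both cases $\sum_Sq_i\le2+\varepsilon$.

Let $|\xi|\le\sigma/2$. Put $x_i=(1+\varepsilon)q_i+\xi_i$ on $S$ and $x_i=0$ elsewhere. Then $|x|\le2+4\varepsilon+\sigma/2\le K$, so $x$ has a reply $y$ as in (2.1). We claim that $\lambda\le1$ and

$$\sum_{i\in S}(y_i-\lambda q_i)^+\le1-\lambda. \tag{2.9}$$

This is clear if $\lambda=0$. Otherwise, each system of the segment with $y_i<\lambda q_i$ has $f_i(x_i,y_i)>q_i/\varepsilon$. Such systems have total price at most $\varepsilon$. The rest of the segment has total price at least 1 and satisfies $y_i\ge\lambda q_i$. Both claims follow.

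Define $\tilde f_i(\xi_i,\eta_i)=f_i(q_i+\xi_i,\lambda q_i+\eta_i)$ on $S$, and $\tilde f_i=0$ elsewhere. These functions are concave in $\xi_i$, and (2.9) shows that $\tilde V(\sigma/2,1-\lambda)\le1$. Theorem 6 with $K_1=20+\sigma/2$, together with (2.8), gives

$$\tilde W(1,1-\lambda)\le\Big(135+\frac{3240L}{K_1}\Big)\frac{2K_1}{\sigma}=135+\frac{5400+6480L}{\sigma}. \tag{2.10}$$

In period $k$ the y-player commits $\lambda x^k$. With his other resources, $1-\lambda$, he plays optimally for the payoff $\sum\tilde f_i$, treating the x-player's actual moves as moves in that game. Let $\eta$ be the resulting allocation, so that $y=\lambda x+\eta$.

Systems with $x_i<q_i$ contribute nothing. Every other system has $y_i\ge\lambda q_i+\eta_i$. For those in $S$ we get $f_i(x_i,y_i)\le\tilde f_i(x_i,\eta_i)$, and their total is bounded by (2.10). For those outside $S$ we have $\lambda\ge\lambda_i$, and concavity above $q_i$ gives

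$$f_i(x_i,y_i)\le\max\Big\{1,\frac{x_i-q_i}{\varepsilon q_i}\Big\}\frac{q_i}{\varepsilon}\le\frac{x_i}{\varepsilon^2}.$$

Their total is at most $\varepsilon^{-2}\le64+64/\sigma^2$. Adding this to (2.10) and using $L\ge1$ completes the proof. ∎

It remains to show that both $L$ and the factor 2 are needed. The y-player's prices account for the first, and the x-player's prices for the second.

**Theorem 9.** *For every $n\ge2$, every schedule and every $K\ge1$, the supremum of $W(R_x,R_y)/V(KR_x,R_y)$ over the examples (1.2) with all $q_i=0$ is at least $L/K$.*

**Proof.** Take $v_i=r_i=1$, $a_i=a$, $R_x=1$ and $R_y=n-1+\varepsilon$, where $0<\varepsilon<1$. In one period the y-player can ignore the system with the smallest $x_i$ and divide his resources equally among the others. Thus

$$V(K,R_y)\le K\big(1/n+e^{-a\varepsilon/(n-1)}\big).$$

In the phased game let $w_i^k=(1-y_i)^+$ be the unpaid part of the y-player's $i$th price at the start of period $k$. Let $w$ be the corresponding vector at the end. Then $|w|\ge1-\varepsilon$ and $|w^k|\le|w|+\tau_kR_y$.

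The x-player commits $x^k=\delta_kw^k/|w^k|$. The systems with $w_i>0$ keep their full value. Since $w^k\ge w$, their share of installment $k$ is at least $|w|/|w^k|$. Hence, for every $a$,

$$W(1,R_y)\ge\sum_k\frac{\delta_k(1-\varepsilon)}{1-\varepsilon+\tau_k(n-1+\varepsilon)}.$$

The right side tends to $L/n$ as $\varepsilon\to0$. Let $a\to\infty$ and then $\varepsilon\to0$. ∎

A constant payoff has ratio 1, so Theorems 6, 8 and 9 prove both versions of (1.4).

In the example just given, $\min_y\max_xF=1$ while $V(1,R_y)$ approaches $1/n$. Reversing the order of play can therefore be worth a factor $n$ to the x-player. By Corollary 7(i), phasing is worth only $O(\ln n)$ for payoffs of admission form with all $q_i=0$.

**Theorem 10.** *Let $K,\beta\ge1$ and $K\beta<2$. Suppose that some partial sum $t=\delta_1+\dots+\delta_k$ satisfies $K<2-t<2/\beta$. Then $W(1,\beta)/V(K,1)$ is unbounded over the examples (1.2) with $n=2$ and $r_1=r_2=0$.*

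**Proof.** Take $v_i=1$, $a_i=a$ and $q_i=q$, with $K/2<q<1-t/2$. Resources $K$ can develop only one system, so $V(K,1)=(K-q)e^{-a}$.

In the phased game the x-player divides his first $k$ installments equally. One system has then received at most $\beta t/2$ from the y-player, and the x-player puts all his remaining resources there. Consequently

$$W(1,\beta)\ge(1-t/2-q)\,e^{-a\beta(1-t/2)}.$$

Since $\beta(1-t/2)<1$, the ratio tends to infinity with $a$. ∎

A suitable two-period schedule always exists, and for $\beta=1$ any schedule with $\delta_1<2-K$ will do. Thus the number 2 cannot be lowered in Theorem 8, nor in the condition $\beta>2$ of Theorem 2 at $K=1$.

## III. OBSERVATIONS AND CONCLUSIONS

The formula for $L$ shows which features of a schedule matter in the worst case. If the last installment is a fixed fraction of the total, then $L$ is bounded, however many systems and periods there are. A large $L$ requires many systems and a final installment that is small.

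The constants in Theorems 6 and 8 have not been optimized. They settle the order of growth but are too large for numerical use when $n$ is small. For the nine systems of the illustration in [1] and many short periods, $L$ is about 2.47, and Theorem 9 shows that the one-period model can understate the residual value by nearly this factor. At that size Theorem 2 is the useful upper bound. For instance, $W(R_x,1.5R_y)\le3V(2R_x,R_y)$.

Separability cannot be dropped. Consider the continuous monotone payoff

$$F(x,y)=\min_j\,[x_j+2(1-y_j)^+],$$

which is concave in $x$ and has $V(K,1)\le K/n$. Take two equal periods, so that $L\le3/2$. The x-player puts his second installment on the system that received most from the y-player in the first period. Every other system ends with $y_j\le3/4$, so $W(1,1)\ge1/2$. The ratio is at least $n/(2K)$.

We have not used Theorem 9 of [1], which identifies a one-period solution with a saddle point of the game obtained by fixing the funded systems. That statement fails for the example of our Theorem 9 with $n=2$. The optimal allocation is $x=(\tfrac12,\tfrac12)$, and a best reply counters only the first system. In the game that fixes this choice, the optimal allocation is $(0,1)$. It is the x-player's ability to shift resources in this way, once his opponent has begun to pay, that makes phasing valuable.

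Two questions remain open. Does a bound of order $L$ hold for payoffs of admission form at $K=2$ exactly? For general payoffs (1.1), does it hold throughout $2<K<20$?
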